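# Online Boosting with a Single Weak Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Online boosting turns a learner with a small advantage $2\gamma$ into one with error rate $\delta$. Chen, Lin and Lu did this with $O(1/(\delta\gamma^2))$ copies of the weak learner. Beygelzimer, Kale and Luo reduced the number to $O(\gamma^{-2}\ln(1/\delta))$, which is optimal for randomized learners if each copy is consulted once per example. We show that one copy is enough when it may be consulted repeatedly. The weak learner may be randomized and may keep arbitrary state, and it needs an advantage only on its first $m$ adaptively chosen training examples, where $m=\Omega(1/\gamma^2)$. Our booster calls it at most $\lceil 2\gamma^{-2}\ln(5/\delta)\rceil$ times per step. With high probability, the booster trains it fewer than $m$ times on the entire stream and makes at most $\delta T+m$ mistakes in the first $T$ steps, for every $T$. We prove that the numbers of calls, updates and examples are all optimal up to constant factors. The main tool is a randomized rule for deciding when to stop calling. With one copy and an optimal number of examples, any booster that decides this in advance needs a factor $\Omega(\ln(1/\delta))$ more calls.

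## 1. Introduction

Boosting obtains accurate predictions from a learner that is only slightly better than chance (Freund & Schapire, 1997). In the batch setting the weak learner is run many times, one run after another. When examples arrive in a stream, the usual approach keeps all these runs alive together. The memory and the training cost of the weak learner are then multiplied by the number of copies, which makes that number a central quantity in online boosting.

Following the early algorithm of Oza & Russell (2001), Chen, Lin & Lu (2012) formulated an online weak learning assumption: the learner has advantage $2\gamma$ once the total weight of its examples reaches $m=c/\gamma^2$. Their main theorem gives error rate $O(\delta)$ with $O(1/(\delta\gamma^2))$ copies after $O(1/(\delta\gamma^2))$ examples. Beygelzimer, Kale & Luo (2015) considered randomized weak learners on adaptively chosen examples. Their Online BBM algorithm needs only $O(\gamma^{-2}\ln(1/\delta))$ copies, and they proved a matching lower bound for boosters that take one prediction from each copy in each step.

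Recently, Noarov & Roth (2026) gave a booster with a single learner, under a stronger requirement. Their learner must satisfy a second-order regret bound on every realized sequence, with signed coefficients that may depend on its current prediction. A learner whose predictions are merely correct with probability slightly above one half gives no such guarantee. These are the learners behind the lower bound just mentioned.

In this paper we show that a single copy suffices for such learners as well. Our booster requests the same order of predictions as Online BBM, but takes all of them from one copy. It trains that copy only after a mistake, and fewer than $m$ times in total, however long the stream is. Its mistake bound is $\delta T+m$. Table 1 compares the results.

*Table 1. Resources for error rate $O(\delta)$ when $m=\Theta(1/\gamma^2)$. The third row needs the stronger regret oracle.*

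| Algorithm | Copies $N$ | Calls per step | Updates | Examples |
|---|---|---|---|---|
| Chen et al. (2012) | $O(1/(\delta\gamma^2))$ | $N$ | $N$ per step | $O(1/(\delta\gamma^2))$ |
| Beygelzimer et al. (2015) | $O(\gamma^{-2}\ln\frac1\delta)$ | $N$ | up to $N$ per step | $\tilde O(1/(\delta\gamma^2))$ |
| Noarov & Roth (2026) | $1$ | $1$ | one per step | $\tilde O(1/(\delta\gamma^2))$ |
| Theorem 1 | $1$ | $O(\gamma^{-2}\ln\frac1\delta)$ | $O(1/\gamma^2)$ in total | $O(1/(\delta\gamma^2))$ |

Several ingredients are familiar. We use the weights of AdaBoost with a fixed edge, and we turn weights into probabilities as in boosting by filtering (Freund, 1995). Sampling until the evidence is sufficient goes back to Wald (1945), and training only on mistakes goes back to the Perceptron (Rosenblatt, 1962; see also Littlestone, 1988). The new step is to compute the boosting weights under both possible labels and use them as stopping probabilities. The booster's own mistakes then sample its calls in proportion to the boosting weights of the true label, although that label was unknown when the calls were made.

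We also prove lower bounds. Additional copies cannot reduce the calls, updates or examples by more than a constant factor. Both the sequential stopping rule and the adaptivity in our assumption are necessary.

## 2. One Copy versus Many Copies

Examples come from a pool $\mathcal Z\subseteq\mathcal X\times\{-1,1\}$ that is unknown to the booster. In step $t$ an adversary picks $(x_t,y_t)\in\mathcal Z$. The booster sees $x_t$, predicts $\hat y_t$, and then sees $y_t$. The adversary may use the booster's coins from earlier steps and all earlier interaction with the weak learner.

A *copy* of the weak learner WL is one run of it with its own private random tape. The booster interacts with a copy through *calls*. In a call, the copy receives an instance $x$ and returns an answer $a\in[-1,1]$. The call is then closed with a weight $w\in\{0,1\}$.

- If $w=0$, no label is given.
- If $w=1$, the copy receives the label $y$. Such a call is an *update*, and $ya$ is its *margin*.

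A call may stay open while the booster waits for a label, but it must be closed before the next call to the same copy. A copy may remember all its calls, including those of weight zero. It cannot be inspected, cloned or rewound. The sampling version of Online BBM has this form, with one call to each copy in each step.

If the weak learner is deterministic and has positive advantage on every sequence of $m$ examples, the Perceptron argument already works with one copy. We predict the sign of its hypothesis and train it only on mistakes. All training margins are then nonpositive, so there are fewer than $m$ mistakes.

For randomized learners there are three difficulties. First, that argument chooses the weight of a call after seeing its answer. A learner that is correct with probability $0.51$ has no advantage on a sample selected to contain only its errors.

Second, it does not help to call one copy a fixed number $K$ of times and take a vote. The first $K-1$ calls must be closed before the label is known, so they have weight zero. The copy can answer all of them wrongly and still meet its guarantee.

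Third, any vote over boundedly many noisy answers keeps making occasional mistakes. Training on all of them would make the number of updates grow with $T$.

We will use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $b$ with probability at most $1/b$.

## 3. Online Weak Learners

The first difficulty shows that a guarantee can be expected only if the weight of a call is settled before its answer is seen. We regard everything outside a copy, including the adversary, as its *caller*. A caller is *fair* if, before each call, it fixes an example $(x,y)\in\mathcal Z$ and a weight $w$, using only the earlier answers and randomness independent of the copy's tape. The copy still learns $w$ only after answering.

**Assumption 1.** *There are $\gamma\in(0,1/2]$, an integer $m\ge1$ and $\beta\in[0,1)$ with the following property. For every fair caller, the probability that a copy of WL receives at least $m$ updates and the first $m$ margins sum to less than $2\gamma m$ is at most $\beta$.*

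Nothing is required of any shorter or longer run of updates.

The assumption of Chen et al. (2012), which holds on every sequence, implies Assumption 1 with $\beta=0$ for each $m\ge c/\gamma^2$. We pass only the updates to their learner and answer each call with its current hypothesis.

Beygelzimer et al. (2015) require, with probability $1-\beta$, at most $(1/2-\gamma_0)n+S$ errors on $n$ adaptively chosen examples. Their booster obtains a prediction on every example and applies this guarantee to the examples that it passes. We take the guarantee in the form in which the adaptive choices may depend on all earlier predictions, passed or not. This is their importance-weighted condition with adaptive weights in $\{0,1\}$ and no label at weight zero. It gives a margin sum of at least $2\gamma_0m-2S$, and hence Assumption 1 with $\gamma=\gamma_0/2$ for each $m\ge2S/\gamma_0$.

A guarantee for fixed sequences alone can also be used, at some cost in time. We need a form of the Azuma–Hoeffding inequality. For a fair caller, let $\zeta_k$ be the margin of the $k$-th update, and let $\mu_k$ be its conditional mean just before the answer is given. Then for $s>0$,

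$$\Pr\Big[m\text{ updates occur and }\sum_{k=1}^m(\zeta_k-\mu_k)\le-sm\Big]\le e^{-s^2m/2}.\tag{1}$$

Indeed, the weights are fixed before the answers. By Hoeffding's lemma, the product of $e^{s(\mu_k-\zeta_k)-s^2/2}$ over the updates so far is therefore a supermartingale, and Ville's inequality applies.

Given an online algorithm $A$, its *replay learner* stores its updates, up to $m$ of them. It answers a call on $x$ by starting a fresh run of $A$, training that run on the stored examples in order, and returning its answer on $x$. This is the conversion of Gonen, Hazan & Moran (2019), which rests on Lemma 4.1 of Cesa-Bianchi & Lugosi (2006).

**Lemma 1.** *Suppose that on every fixed sequence of $m$ examples from $\mathcal Z$, the margins of $A$ have expected sum at least $3\gamma m$. Then its replay learner satisfies Assumption 1 with $\beta=e^{-\gamma^2m/2}$.*

*Proof.* Each answer uses a fresh run. Hence $\mu_k$ equals the expected $k$-th margin of $A$ on the realized sequence of updates, regarded as a fixed sequence. Thus $\sum_{k\le m}\mu_k\ge3\gamma m$ whenever $m$ updates occur. Apply (1) with $s=\gamma$. ∎

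## 4. The Boosting Algorithm

Our plan is to make the average margin of the updates smaller than $2\gamma$, whatever the copy does. Assumption 1 then implies that the $m$-th update is unlikely ever to occur.

Fix $\rho\in(0,2\gamma)$ and write $\Delta=2\gamma-\rho$. The reader may take $\rho=\Delta=\gamma$. We also fix an error allowance $\delta_t\in(0,1]$ for each step $t$.

We first decide when to stop calling. In step $t$, let $a_1,a_2,\ldots$ be the answers that the copy would give to successive calls on $x_t$ of weight zero. If the first $j-1$ calls have weight zero, then the $j$-th answer is $a_j$ whatever its own weight is. For $\sigma\in\{+1,-1\}$ define

$$W_0^\sigma=W_0=\frac{\rho\Delta\delta_t}{16(1-\rho^2)},\qquad W_j^\sigma=W_{j-1}^\sigma\cdot\frac{1+\rho\sigma a_j}{1-\rho^2}.\tag{2}$$

These numbers are positive. Lay intervals of lengths $W_0^+,W_0^-,W_1^+,W_1^-,\ldots$ end to end, starting at $0$, and draw $u$ uniformly from $[0,1)$. If $u$ lies in the interval belonging to $W_{J-1}^\sigma$, we predict $\sigma$. Finding this interval takes only $J-1$ calls.

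If we then train on the example, the update is call number $J$. Its margin is $Z_t=y_ta_J$. Let $M_t=\mathbf 1\{\hat y_t\ne y_t\}$. The next lemma shows that, on mistakes, this margin is on average hardly more than $\rho$.

**Lemma 2.** *For every sequence of answers in $[-1,1]$ and either label $y_t$,*

$$J\le K_t:=\left\lceil\frac{2\ln\big(1+4\rho/(\Delta\delta_t)\big)}{\ln\big(1/(1-\rho^2)\big)}\right\rceil\qquad\text{and}\qquad\mathbb E_u\big[M_t(Z_t-\rho)\big]\le\frac{\Delta\delta_t}{16}.$$

*Proof.* Let $q=(1-\rho^2)^{-1/2}$. Since $(1+\rho a)(1-\rho a)\ge1-\rho^2$, we have $W_j^+W_j^-\ge W_0^2q^{2j}$, and so $W_j^++W_j^-\ge2W_0q^j$. Also

$$q-1\le\frac{q^2-1}{2}=\frac{\rho^2}{2(1-\rho^2)}.$$

It follows that

$$\sum_{j=0}^{K_t-1}(W_j^++W_j^-)\ge2W_0\,\frac{q^{K_t}-1}{q-1}\ge\frac{\Delta\delta_t}{4\rho}\,(q^{K_t}-1)\ge1.$$

These intervals cover $[0,1)$, which proves $J\le K_t$.

For the second claim, write $z_j=y_ta_j$, and let $W_j=W_j^{-y_t}$ be the weight of the wrong prediction. By (2),

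$$W_{j-1}-W_j=\frac{\rho}{1-\rho^2}\,W_{j-1}(z_j-\rho).$$

Hence for every $k\ge0$,

$$\sum_{j=1}^kW_{j-1}(z_j-\rho)=\frac{1-\rho^2}{\rho}\,(W_0-W_k)\le\frac{\Delta\delta_t}{16}.\tag{3}$$

Let $\varphi_j$ be the fraction of the interval belonging to $W_{j-1}$ that lies in $[0,1)$. Then $\Pr[M_t=1,\,J=j]=\varphi_jW_{j-1}$, and

$$\mathbb E_u[M_t(Z_t-\rho)]=\sum_{j\ge1}\varphi_jW_{j-1}(z_j-\rho).$$

The sequence $(\varphi_j)$ consists of some ones, then at most one fractional value, and then zeros. The last sum is therefore a convex combination of two sums of the form (3). ∎

Next we decide which mistakes to train on. Let

$$D_t=\sum_{s=1}^t(M_s-\delta_s)$$

be the number of mistakes in excess of the allowance, with $D_0=0$. Using a fresh coin, we draw $G_t\in\{0,1\}$ with mean $g_t=\min\{1,e^{D_{t-1}}\}$. We update exactly when $U_t:=G_tM_t$ equals $1$. Thus training fades out while the booster stays ahead of its allowance. The truncated exponential is the one used in MadaBoost (Domingo & Watanabe, 2000) and SmoothBoost (Servedio, 2003), applied here across time steps.

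**Lemma 3.** *On every run and for every $T$,*

$$D_T\le1+\sum_{t\le T}U_t\qquad\text{and}\qquad\sum_{t\le T}g_t\delta_t\le2+4\sum_{t\le T}g_tM_t.$$

*Proof.* If $D_{t-1}<0$, then $D_t<1$. Otherwise $g_t=1$, so $M_t=U_t$ and $D_t\le D_{t-1}+U_t$. The first claim follows by induction.

Let $\Phi(D)=e^D$ for $D\le0$ and $\Phi(D)=1+D$ for $D\ge0$, so that $g_t=\Phi'(D_{t-1})$. We have $\Phi'(D+s)\le e^s\Phi'(D)$ for $s\ge0$, and the reverse inequality for $s\le0$. Integration gives $\Phi(D+v)-\Phi(D)\le\Phi'(D)(e^v-1)$ for every real $v$. Since $M_t\in\{0,1\}$ and $\delta_t\le1$,

$$e^{M_t-\delta_t}-1=(e-1)e^{-\delta_t}M_t-(1-e^{-\delta_t})\le2M_t-\delta_t/2.$$

Summing over the steps gives $0<\Phi(D_T)\le1+\sum_{t\le T}g_t(2M_t-\delta_t/2)$, which is the second claim. ∎

Algorithm 1 puts the two rules together. Apart from the copy and the current example, it stores a constant number of scalars. It needs neither $m$ nor $T$.

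**Algorithm 1** Online Boosting with One Copy

> **Input:** $\rho\in(0,2\gamma)$, $\Delta=2\gamma-\rho$, allowances $\delta_1,\delta_2,\ldots$, one copy of WL
>
> **Initialize:** $D_0=0$
>
> **For** $t=1,2,\ldots$:
>
> 1. Receive $x_t$. Draw $u$ uniformly from $[0,1)$. Set $W^+=W^-=\rho\Delta\delta_t/(16(1-\rho^2))$.
> 2. **While** $u\ge W^++W^-$:
>    - set $u\leftarrow u-W^+-W^-$;
>    - call WL on $x_t$ with weight $0$, and let $a$ be the answer;
>    - set $W^\pm\leftarrow W^\pm(1\pm\rho a)/(1-\rho^2)$.
> 3. Predict $+1$ if $u<W^+$, and $-1$ otherwise. Receive $y_t$.
> 4. If the prediction was wrong, then with probability $\min\{1,e^{D_{t-1}}\}$ call WL on $x_t$ once more, with weight $1$ and label $y_t$.
> 5. Set $D_t=D_{t-1}+M_t-\delta_t$.

The following lemma carries out our plan. It makes no assumption about the learner.

**Lemma 4.** *For any learner and any adversary, the probability that Algorithm 1 makes at least $m$ updates and the first $m$ margins sum to at least $2\gamma m$ is at most $e^{-\Delta^2m/64}$.*

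*Proof.* Let $\mathbb E_t$ denote expectation given the history before step $t$ and the example $(x_t,y_t)$. Define

$$Y_t=U_t\Big(Z_t-\rho-\frac{3\Delta}4\Big)+\frac\Delta4\,g_tM_t,\qquad v_t=\mathbb E_tU_t=g_t\,\mathbb E_tM_t.$$

Under this conditioning, the sequence $(a_j)$, the number $u$ and the bit $G_t$ are independent. Lemma 2 therefore gives

$$\mathbb E_tY_t=g_t\,\mathbb E_t[M_t(Z_t-\rho)]-\frac\Delta2v_t\le\frac{\Delta g_t\delta_t}{16}-\frac\Delta2v_t.$$

If $U_t=1$, then $|Y_t|\le2-\Delta/4$, because $\rho+\Delta\le1$. If $U_t=0$, then $Y_t^2\le(\Delta/4)^2g_tM_t$. Hence $|Y_t|\le2$ and

$$\mathbb E_tY_t^2\le\big((2-\Delta/4)^2+(\Delta/4)^2\big)v_t\le4v_t.$$

Take $\lambda=\Delta/8$, so that $4\lambda^2=\lambda\Delta/2$. Since $e^s\le1+s+s^2$ for $|s|\le1$,

$$\mathbb E_te^{\lambda Y_t}\le\exp\big(\lambda\,\mathbb E_tY_t+4\lambda^2v_t\big)\le\exp\big(\lambda\Delta g_t\delta_t/16\big).$$

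Thus $e^{\lambda L_T}$ is a supermartingale starting at $1$, where $L_T=\sum_{t\le T}(Y_t-\Delta g_t\delta_t/16)$. The second part of Lemma 3 gives

$$L_T\ge\sum_{t\le T}U_t\Big(Z_t-\rho-\frac{3\Delta}4\Big)-\frac\Delta8.$$

Suppose the $m$-th update occurs in step $T$, and the $m$ margins sum to at least $2\gamma m=(\rho+\Delta)m$. Then $L_T\ge\Delta m/4-\Delta/8\ge\Delta m/8$. By Ville's inequality, the probability that $L_T$ ever reaches this value is at most $e^{-\lambda\Delta m/8}=e^{-\Delta^2m/64}$. ∎

We can now state the main result.

**Theorem 1.** *Suppose Assumption 1 holds. Algorithm 1 uses one copy of WL and makes at most $K_t$ calls in step $t$. With probability at least $1-\beta-e^{-\Delta^2m/64}$, it makes fewer than $m$ updates on the whole stream, and*

$$\big|\{t\le T:\hat y_t\ne y_t\}\big|\le m+\sum_{t\le T}\delta_t\qquad\text{for all }T.$$

*In particular, for $\rho=\gamma$ and $\delta_t=\delta$, it makes at most $\lceil2\gamma^{-2}\ln(5/\delta)\rceil$ calls per step. With probability at least $1-\beta-e^{-\gamma^2m/64}$, its error rate is then at most $2\delta$ for all $T\ge m/\delta$.*

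*Proof.* A step has $J-1$ calls of weight zero and at most one update, so Lemma 2 bounds the number of calls. The example and the weight of each call are settled before its answer, so the booster and the adversary together form a fair caller.

If $m$ updates occur, their margins sum either to less than $2\gamma m$ or to at least $2\gamma m$. Assumption 1 bounds the probability of the first case by $\beta$. Lemma 4 bounds that of the second by $e^{-\Delta^2m/64}$. Outside these two events there are at most $m-1$ updates, and Lemma 3 gives $D_T\le m$ for all $T$.

The bound on calls in the special case follows from $\ln(1/(1-\gamma^2))\ge\gamma^2$ and $1+4/\delta\le5/\delta$. ∎

Both earlier assumptions in Section 3 allow $m$ to be enlarged. Taking $m\ge64\gamma^{-2}\ln(1/\eta)$ makes the failure probability at most $\beta+\eta$. No union bound over copies is needed.

The choice $\rho=\gamma$ and $\delta_t=1/(t+1)^2$ has $\sum_t\delta_t<1$, and it gives a finite mistake bound.

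**Corollary 1.** *Under Assumption 1, one copy and $O(\gamma^{-2}\ln(t+1))$ calls in step $t$ suffice to make at most $m$ mistakes on an infinite stream, with probability at least $1-\beta-e^{-\gamma^2m/64}$.*

If restarts are allowed, a constant probability of success is enough. Moreover, the bounded number of updates keeps the replay learner small, so a guarantee in expectation on fixed sequences is also enough.

**Corollary 2.** *Run Algorithm 1 with $\rho=\gamma$ and $\delta_t=\delta$, and restart it with a fresh copy whenever the current copy has received $m$ updates.*

*(a) Suppose Assumption 1 holds and $\beta'=\beta+e^{-\gamma^2m/64}<1$. For each integer $k\ge1$, with probability at least $1-(\beta')^k$ there are at most $\delta T+k(m+1)$ mistakes in the first $T$ steps, for all $T$. The expected number of mistakes is at most $\delta T+(m+1)/(1-\beta')$.*

*(b) Under the hypothesis of Lemma 1 with $m\ge64/\gamma^2$, the replay learner yields at most $\delta T+2(m+1)$ expected mistakes against an adaptive adversary. At any time, only one run of $A$ and at most $m$ past examples are stored.*

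*Proof.* Given the past, each fresh copy is eventually replaced with probability at most $\beta'$, by Theorem 1. So more than $k$ copies are started with probability at most $(\beta')^k$. By Lemma 3, the mistakes during the life of one copy exceed their allowance by at most $m+1$. This proves (a). For (b), Lemma 1 gives $\beta'\le e^{-32}+e^{-1}<1/2$. ∎

## 5. Lower Bounds

We now compare Algorithm 1 with arbitrary boosters. A booster may use any number of copies and unlimited memory, and it may revisit old examples. We require only that it call on instances it has received and pass true labels that have been revealed. Restarting counts as using another copy.

Throughout this section, $\gamma\le1/16$, $m\ge4$, $\beta=e^{-2\gamma^2m}$ and $\delta\le2^{-18}$. A run *succeeds* if its first $T$ steps contain at most $\delta T$ mistakes, at most $QT$ calls and at most $U$ updates. A booster is *successful* if its run succeeds with probability at least $3/4$, for every pool, every stream and every weak learner satisfying Assumption 1.

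For $m\ge128/\gamma^2$, Theorem 1 gives a successful booster with one copy, $T=\lceil2m/\delta\rceil$, $U=m-1$ and $Q=O(\gamma^{-2}\ln(1/\delta))$.

All our constructions use $x_t=t$, independent uniform labels $y_t$, and the pool $\{(t,y_t):t\le T\}$. As in Beygelzimer et al. (2015), the weak learner is built for the pool and knows its labels, while the booster does not. Lemma 5 and part (b) of Theorem 2 adapt their two constructions to boosters that make repeated calls.

### 5.1. Examples and Updates

**Lemma 5.** *Let $k=\lfloor(1-2\gamma)m\rfloor$. Every successful booster has $\delta T\ge k/2$ and $U\ge k$.*

*Proof.* Let a copy answer $y_t$ on instance $t$ if it has received either the label of $t$ or the labels of $k$ distinct instances. Otherwise it answers $0$. At most $k$ updates have margin $0$, and the others have margin $1$. Since $m-k\ge2\gamma m$, Assumption 1 holds.

In each of the first $k'=\min\{k,T\}$ steps, the label is independent of everything the booster has seen. With probability at least $1/2$, these steps contain at least $k'/2$ mistakes. Hence $\delta T\ge k'/2$, and $\delta<1/2$ forces $k'=k$.

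Now suppose $U<k$. A successful run then coincides with the run in which copies only repeat labels they have received and otherwise answer $0$. In that run the number of mistakes is binomial with parameters $T$ and $1/2$. It is at most $\delta T$ with probability at most $1/2$, a contradiction. ∎

In particular, $\delta T\ge m/4\ge1$.

### 5.2. Calls

Put

$$\kappa=8\gamma,\qquad B=\lfloor m/4\rfloor,\qquad\theta=(64\delta)^{1/3}\le\frac1{16},\qquad n=\Big\lfloor\frac{\ln(1/\theta)}{6\kappa^2}\Big\rfloor.$$

Then $n\ge1$ and $n=\Theta(\gamma^{-2}\ln(1/\delta))$.

Given integers $s_1,\ldots,s_T\ge0$, we define a learner as follows. Its $j$-th call on instance $t$ is *deceptive* if all three conditions below hold:

- $j\le s_t$;
- it has had no update on $t$;
- fewer than $B$ of its updates so far were deceptive calls.

It answers in $\{-1,1\}$, using fresh coins from a supply attached to instance $t$. The mean answer is $-\kappa y_t$ on a deceptive call and $\kappa y_t$ otherwise. At most $B$ updates are deceptive, so the first $m$ conditional mean margins sum to at least $\kappa(m-2B)\ge4\gamma m$. By (1) with $s=2\gamma$, Assumption 1 holds.

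We use this learner in two cases: all $s_t$ are zero, or the booster has one copy. We may assume that the booster makes no further calls once it has made $\lfloor QT\rfloor$ of them.

Let $J_t$ be the number of calls on instance $t$ begun before the prediction $\hat y_t$. Say that step $t$ is *exposed* if $s_t\ge1$ and $J_t\le s_t$. With one copy, the calls on $t$ numbered below $J_t$ are closed before $y_t$ is revealed, so they are not updates. A deceptive update on $t$ can therefore occur only if step $t$ is exposed, and it can occur only once.

Let $E_t$ be the event that the steps before $t$ include fewer than $B$ exposed steps and at most $\delta T$ mistakes. On $E_t$, the $j$-th call on $t$ before the prediction is deceptive exactly when $j\le s_t$. The definition of $E_t$ also gives

$$\sum_{t\le T}\Pr[E_t,\ \hat y_t\ne y_t]\le\delta T+1\le2\delta T=\theta^3T/32.\tag{4}$$

Fix $s_1,\ldots,s_{t-1}$. Let $\omega_t$ consist of the booster's coins together with the labels and learner coins of all earlier instances. Then $\omega_t$ determines $E_t$, and it is independent of $y_t$ and of the coins attached to $t$. The pair $(J_t,\hat y_t)$ is a function of $\omega_t$ and the answers on $t$, and $J_t$ is a stopping time for these answers. This function does not depend on $s_t$.

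Steps with $\Pr[E_t]=0$ contribute nothing below, and we set $s_t=0$ for them. For the other steps, let $P_s$ denote probability conditional on $E_t$ when $s_t=s$. Write $e_t=P_0[\hat y_t\ne y_t]$.

**Lemma 6.** *If $e_t\le\theta^3$, then $P_s[\hat y_t\ne y_t]\ge P_s[J_t\le s+n]-\theta$ for every integer $s\ge0$.*

*Proof.* The event $H=\{J_t\le s+n,\ \hat y_t=y_t\}$ depends only on $\omega_t$, $y_t$ and the first $s+n$ answers. Changing the sign of $y_t$ turns the law of these variables under $P_{s+n}$ into their law under $P_0$. Hence $P_{s+n}[H]\le e_t\le\theta^3$.

The laws under $P_s$ and $P_{s+n}$ differ only in $n$ answers, which are independent given $y_t$. Each contributes a factor $1+4\kappa^2/(1-\kappa^2)\le e^{6\kappa^2}$ to the second moment of the likelihood ratio. By the Cauchy–Schwarz inequality,

$$P_s[H]\le\big(\theta^3e^{6\kappa^2n}\big)^{1/2}\le\theta.\qquad∎$$

Call a booster *non-sequential* if in each step it chooses $J_t$, possibly at random, before its first call on $x_t$. Part (c) below shows that such a booster cannot match Theorem 1 with one copy.

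**Theorem 2.** *Every successful booster satisfies the following.*

*(a) $T\ge\lfloor(1-2\gamma)m\rfloor/(2\delta)$ and $U\ge\lfloor(1-2\gamma)m\rfloor$.*

*(b) $Q=\Omega(\gamma^{-2}\ln(1/\delta))$.*

*(c) If it is non-sequential and uses one copy, then*

$$Q=\Omega\left(\frac{\ln^2(1/\delta)}{\gamma^2\ln(128\,\delta T/m)}\right).$$

*Proof.* Part (a) is Lemma 5.

For (b), take all $s_t=0$ and suppose that $2Q\le n$. On a successful run every $E_t$ holds, and at least half of the steps have $J_t\le2Q$. Therefore

$$\sum_{t\le T}\Pr[E_t,\ J_t\le n]\ge3T/8.$$

A step with $e_t\le\theta^3$ contributes at most $\theta+\theta^3\le1/8$ to this sum, by Lemma 6 with $s=0$. The other steps contribute at most $T/32$ in total, by (4). This is a contradiction, so $Q>n/2$.

For (c), let $r=\lceil2Q/n\rceil$ and $\Lambda=(8\theta)^{-1/r}$. Suppose that $\Lambda\ge128\delta T/m$, which implies $\Lambda\ge2$. We choose $s_1,s_2,\ldots$ in order. The booster is non-sequential, so $J_t$ is a function of $\omega_t$. Hence $F_t(j)=P_s[J_t\le j]$ does not depend on $s$.

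If $e_t>\theta^3$ or $F_t(2Q)<1/8$, set $s_t=0$.

Otherwise, let $b_i=\max\{F_t(in),\theta\}$. A prediction made without any call on $t$ is wrong with probability $1/2$. Thus $F_t(0)\le2e_t\le\theta$, and $b_0=\theta$. Since $b_r\ge1/8$, some $i<r$ has $b_{i+1}\ge\Lambda b_i$. Set $s_t=in$. Because $b_{i+1}\ge2\theta$, we have $b_{i+1}=F_t(s_t+n)$, and Lemma 6 gives

$$P_{s_t}[\hat y_t\ne y_t]\ge b_{i+1}-\theta\ge\frac{b_{i+1}}2\ge\max\Big\{\theta,\ \frac\Lambda2F_t(s_t)\Big\}.$$

With these choices, every step has two properties conditional on $E_t$:

1. Its probability of being exposed is at most $2/\Lambda$ times its probability of a mistake.
2. Either its probability of a mistake is at least $\theta^3$, or $F_t(2Q)<1/8$.

By the first property and (4), the expected number of exposed steps $t$ at which $E_t$ holds is at most $4\delta T/\Lambda\le m/32\le B/4$. By Markov's inequality, this number is below $B$ with probability at least $3/4$. If it is below $B$ and the run succeeds, then every $E_t$ holds, by induction on $t$. These two events occur together with probability at least $1/2$, so

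$$\sum_{t\le T}\Pr[E_t,\ J_t\le2Q]\ge T/4.$$

The second property and (4) bound the same sum by $T/32+T/8$, a contradiction.

Hence $\Lambda<128\delta T/m$, which means

$$r>\frac{\ln(1/(8\theta))}{\ln(128\,\delta T/m)}.$$

Finally, $Q>n/2$ gives $r\le4Q/n$, and $\ln(1/(8\theta))=\Omega(\ln(1/\delta))$. ∎

### 5.3. The Role of Adaptivity

Theorem 1 lets the weight of a call depend on the earlier answers of the same copy. Corollary 2(b) does without this kind of guarantee by starting many fresh runs. One of the two is unavoidable.

**Corollary 3.** *Suppose a booster is successful even when the inequality in Assumption 1 is required only for callers that fix all examples and weights in advance. Then it uses $\Omega(\gamma^{-2}\ln(1/\delta))$ copies.*

*Proof.* Let each copy draw one independent bit of mean $\kappa y_t$ for each instance $t$. It answers with this bit until it receives the label of $t$, and with $y_t$ afterwards. For a caller fixed in advance, the margins of the updates are independent, and each has mean at least $\kappa$. Hoeffding's inequality gives the required guarantee.

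A booster with $N$ such copies can be simulated with $N$ calls per step to the learner of Section 5.2 with all $s_t=0$. The proof of Theorem 2(b) uses only that learner and the inequality $\delta T\ge1$, which Lemma 5 still provides. It gives $N>n/2$. ∎

## 6. Conclusion

A weak online learner whose guarantee holds under adaptive calls can be boosted without an ensemble. One copy, trained on fewer than $m$ examples, yields at most $\delta T+m$ mistakes with high probability. The quantity $\gamma^{-2}\ln(1/\delta)$ remains the necessary number of predictions per step, but it no longer multiplies the memory or the training cost.

Our stopping rule uses the fact that a wrong binary prediction determines the true label. Whether one copy gives the same guarantees with three or more labels is left open.
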